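\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Safety Filters on Nonlinear Tracking Loops:\\
An Exact Criterion for Safety Uniform over Convex Constraints and Fleet Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes the velocity-tracking loops on which a barrier-based safety filter, with one linear barrier gain, tolerates arbitrarily many constraints. The loops may be nonlinear, time-varying, delayed and uncertain. They are assumed to have exponentially fading incremental memory, and one of them must track a constant command. We prove that input-to-state safety with a linear gain holds uniformly over all convex safe sets and all numbers of jointly constrained vehicles if and only if the single-vehicle loops satisfy a common passivity inequality of O'Shea--Zames--Falb type. Sufficiency needs no continuity of the filter, and it extends to nonconvex safe sets of positive reach when the inputs are small relative to the reach. For such safe sets and for uncertain cascades with linearly bounded drift, the ordinary quadratic program and nested linear feedback therefore make the violation arbitrarily small without feasible-set reshaping. For integrator chains of relative degree two or three under nested scalar gains, the critical barrier gain equals the linear stability limit. At relative degree four it can be smaller by any factor. We also construct a planar fourth-order vehicle that is input-to-state safe against every single wall at every gain, but whose violation grows exponentially between two straight walls at a gain below the linear limit.
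\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{afety} filters correct a nominal command by solving a quadratic program (QP) whose constraints come from control barrier functions \cite{Ames17}. On aerial vehicles and manipulators, the corrected command is often a velocity that is passed to a separately designed tracking loop. Tracking is imperfect, so the natural goal is input-to-state safety \cite{Kolathaya19}: the distance to the safe set should be bounded in terms of the nominal command and the disturbances.

Several sufficient conditions are available. Safe backstepping differentiates a smooth virtual control law \cite{Taylor22}. Designs based on reduced-order models assume a tracking certificate for the filtered command \cite{Molnar22,Ames26}, and singular perturbation results require sufficiently fast inner dynamics \cite{DiGregorio26}. With multiple constraints, the QP solution may fail to be Lipschitz, or its Lipschitz constant may depend on the obstacles. Wu, Liu and Jiang \cite{WLJ}, building on \cite{WLEJ}, handled this difficulty for uncertain cascades with pairwise disjoint unsafe sets. They tighten the constraints, reshape the feasible set to recover a Lipschitz law, and apply a small-gain theorem. In their flight experiment the velocity loop is fixed, and collisions appear when the barrier gain is raised. Their work thus leads to a question that sufficient conditions cannot answer: \emph{for a given tracking loop, exactly which barrier gains are safe regardless of the constraints?} Recent stability results for multi-constraint filters \cite{Mousavi26} address a different situation, in which the filter uses the full linear model and invariance holds by construction.

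This paper answers the question when safety is required uniformly over convex constraints on fleets of any size. The answer is a passivity inequality for a single vehicle. It involves neither the geometry of the constraints nor a Lipschitz constant of the filter.

The inequality belongs to the multiplier theory of O'Shea, Zames and Falb \cite{OShea67,ZF68}, which is known to apply to gradient nonlinearities and to QPs \cite{Safonov00,Heath07}. Our sufficiency proof adapts that mechanism and the homotopy argument of \cite{MR97} to a peak estimate for the distance to a set. The main difficulty is the converse. The closest result is due to Kharitenko and Scherer \cite{KS22}. For discrete-time, linear time-invariant systems and $\ell^2$ gains, they proved that the multiplier test is exact if arbitrarily many copies of the system are allowed. Without copies it is not exact \cite{Kharitenko26}. We borrow from \cite{KS22} the idea of building the nonlinearity from a dual solution in a higher dimension, and from the lossless S-procedure \cite{MT93} the use of time shifts. The Fourier construction of \cite{KS22} is unavailable for nonlinear or time-varying loops. We replace it by a fleet whose members repeat given maneuvers at an increasing rate, and we take the safe set to be a polytope around the resulting motion.

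The paper is organized as follows:
\begin{itemize}
\item Section \ref{sec_criterion} proves the exact criterion and extends its sufficiency part, for small inputs, to curved obstacles;
\item Section \ref{sec_cascade} applies it to the cascades of \cite{WLJ} with linearly bounded drift, allowing overlapping convex constraints and using no reshaping;
\item Section \ref{sec_chain} shows that, for integrator chains, four is the first relative degree at which linear stability fails to imply uniform safety. Two walls in the plane already produce divergence.
\end{itemize}

\section*{Notations and Preliminaries}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. A \emph{signal} is a measurable, locally essentially bounded function on $\R$ that vanishes for all sufficiently negative times. A \emph{pulse} is a signal with compact support. The symbols $\ip{\cdot}{\cdot}$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $L^2(\R)$ and $L^\infty(\R)$, and $\|v\|_t$ is the essential supremum of $|v|$ up to time $t$. For an interval $I$ we put $v_I=1_Iv$. For a measure $\mu$ we put $(\mu*v)(t)=\int v(t-r)\mu(dr)$ and $\hat\mu(s)=\int e^{-sr}\mu(dr)$.

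For a nonempty closed set $S$, $d_S(x)$ is the distance from $x$ to $S$, and $\Pi_S(x)$ is the nearest point when it is unique. The set has \emph{reach at least} $r_S$ if the nearest point is unique whenever $d_S(x)<r_S$. For such $x$ \cite[Theorem 4.8(7)]{Federer59},
\begin{align}
(\Pi_S(x)-x)^T(\Pi_S(x)-q)\le \frac{d_S(x)}{2r_S}|\Pi_S(x)-q|^2,\qquad q\in S. \label{eq_proj}
\end{align}
If $S$ is convex, the right-hand side can be replaced by zero, and both $\Pi_S$ and $x\mapsto \Pi_S(x)-x$ are nonexpansive.

\section{Problem Formulation}

\subsection{Tracking Loops}

A \emph{tracking loop} is a map $G$ from $\R^n$-valued signals to $\R^n$-valued signals. It sends the commanded velocity to the achieved velocity. Uncertainty is described by a family $\cG$ of loops.

\begin{assumption}\label{as_loop}
The family $\cG$ is closed under time shifts and has the following properties.
\begin{enumerate}
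\item[(a)] There are $a>0$ and a nonnegative measure $\nu$ on $[0,\infty)$ with $\int e^{ar}\nu(dr)<\infty$ such that, for all $G\in\cG$ and all signals $v,v'$,
\begin{align}
G0=0,\qquad |Gv-Gv'|\le \nu*|v-v'|\quad\text{almost everywhere}. \label{eq_memory}
\end{align}
\item[(b)] Some $G\in\cG$ tracks some constant $\bar v\ne0$, that is, $G(\bar v1_{[0,\infty)})(t)\to\bar v$ as $t\to\infty$.
\end{enumerate}
\end{assumption}

We write $L=\nu([0,\infty))$. Condition \eqref{eq_memory} implies causality and bounds the incremental gains in $L^1$, $L^2$ and $L^\infty$ by $L$. It allows nonlinear dynamics, constant delays, and uniformly exponentially stable linear loops with bounded time-varying coefficients.

A \emph{fleet} consists of $N\ge1$ vehicles with loops $G_1,\ldots,G_N\in\cG$. With $\bG=\diag(G_1,\ldots,G_N)$, its position $x\in\R^{nN}$ obeys
\begin{align}
\dot x=\bG v+w,\qquad t\ge0, \label{eq_plant}
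\end{align}
where $v=0$ for $t<0$. The disturbance $w$ can include the effect of the initial states of the loops. By Minkowski's inequality, $\bG$ satisfies \eqref{eq_memory} with the same $\nu$.

\subsection{Safety Filters}

Let $S\subseteq\R^{nN}$ be the safe set and $\alpha>0$ the barrier gain. For a polyhedron $S=\{x:a_j^Tx\le b_j,\ j=1,\ldots,n_c\}$, the barrier conditions $a_j^Tv\le\alpha(b_j-a_j^Tx)$ say exactly that the \emph{look-ahead point}
\begin{align}
p=x+v/\alpha \label{eq_lookahead}
\end{align}
belongs to $S$. For any closed convex $S$, the least-norm command with $p\in S$ is
\begin{align}
\rho_S(x)=\alpha(\Pi_S(x)-x).
\end{align}
Given a nominal command $u_0$, we call $v$ \emph{admissible} if
\begin{align}
|v(t)-\rho_S(x(t))|\le|u_0(t)|,\qquad t\ge0. \label{eq_admissible}
\end{align}
The usual QP filter projects $u_0$ onto the feasible set. This projection is nonexpansive and sends $0$ to $\rho_S(x)$, so the filter is admissible. The same holds if the feasible set is reshaped to any closed convex subset containing $\rho_S(x)$. No continuity is required. Our estimates apply to every absolutely continuous solution on its interval of definition.

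\begin{example}\label{ex_obstacles}
Let $S$ be the complement of finitely many pairwise disjoint open obstacles $O_j$, each with a complement of reach at least $r_S$. Let $h_j$ be the signed distance to $O_j$, positive outside it. Impose $\nabla h_j(x)^Tv\ge-\alpha h_j(x)$, using any vector of norm at most one where the gradient does not exist. For $x\in S$, the command $0$ is feasible. For $x\in O_j$ with $d_S(x)<r_S$, the nearest point of $S$ is unique, and $\rho_S(x)$ is the least-norm solution of the $j$-th constraint. It also satisfies the others, because $h_l(x)\ge d_S(x)$ for $l\ne j$. Hence $S$ has reach at least $r_S$, and the QP filter is admissible while $d_S(x)<r_S$. This includes two touching discs, for which the QP filter is not Lipschitz; compare \cite[Example 1]{WLJ}.
\end{example}

The problem is to decide for which pairs $(\cG,\alpha)$ the distance $d_S(x(t))$ admits a bound that is linear in the inputs and independent of $S$ and $N$.

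\section{Design Ingredient: An Exact Safety Criterion}
\label{sec_criterion}

\subsection{The Criterion}

Let $\mu$ be a probability measure on $\R$ with finite first moment. For a command $v$, a velocity $y=\dot x$ and the look-ahead point \eqref{eq_lookahead}, define
\begin{align}
R(\tau)=\int v(t)^T\big(p(t)-p(t-\tau)\big)dt,\qquad Q_\mu(v,y)=\int R(\tau)\mu(d\tau). \label{eq_R}
\end{align}
Since $x(t)-x(t-\tau)=\int_0^\tau y(t-r)dr$, we have
\begin{align}
Q_\mu(v,y)=\frac1\alpha\ip{v}{v-\mu*v}+\ip{v}{k_\mu*y},\qquad
k_\mu(r)=\begin{cases}\mu\{\tau>r\},&r>0,\\-\mu\{\tau<r\},&r<0.\end{cases} \label{eq_Q}
\end{align}
We call $\mu$ a \emph{multiplier} for $(\cG,\alpha)$ if, for some $c>0$,
\begin{align}
Q_\mu(v,Gv)\ge c\|v\|_2^2\qquad\text{for all }G\in\cG\text{ and all pulses }v. \label{eq_multiplier}
\end{align}
This is a condition on one vehicle in open loop.

\begin{theorem}\label{th_main}
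Under Assumption \ref{as_loop}, the following properties are equivalent for each $\alpha>0$.
\begin{enumerate}
\item There is a multiplier for $(\cG,\alpha)$.
\item There are $\gamma,\sigma>0$ such that, for every fleet of any size, every nonempty closed convex $S$ and every solution of \eqref{eq_plant} with an admissible command,
\begin{align}
d_S(x(t))^2\le\gamma\Big(e^{-\sigma t}d_S(x(0))^2+\int_0^te^{-\sigma(t-s)}\big(|u_0(s)|^2+|w(s)|^2\big)ds\Big). \label{eq_ISSf}
\end{align}
\item There is $\gamma>0$ such that, for every fleet of any size and every bounded polytope $S$ with nonempty interior, the solutions with $v=\rho_S(x)$ and $x(0)\in S$ satisfy
\begin{align}
d_S(x(t))\le\gamma(1+\|w\|_t). \label{eq_weak}
\end{align}
\end{enumerate}
\end{theorem}

Property 2) clearly implies Property 3). The other two implications are proved in Sections \ref{sub_suff} and \ref{sub_nec}.

\begin{remark}\label{rem_critical}
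We have $0\le\ip{v}{v-\mu*v}\le2\|v\|_2^2$. A multiplier for $\alpha$ therefore works for every smaller gain and for slightly larger gains. Thus the gains satisfying Theorem \ref{th_main} form an interval $(0,\alpha^*)$, where $\alpha^*\in[0,\infty]$. We call $\alpha^*$ the \emph{critical gain}. All admissible filters coincide when $u_0=0$, so no admissible reshaping changes $\alpha^*$.
\end{remark}

\begin{remark}
Norms in Theorem \ref{th_main} are those of the stacked fleet vectors. Sufficiency includes a single vehicle. Necessity uses fleets of unbounded size with coupled constraints, and it is not claimed in a fixed dimension.
\end{remark}

\begin{corollary}\label{co_curved}
Suppose that Assumption \ref{as_loop} holds and a multiplier exists. There are $\epsilon,\gamma_1>0$, depending only on $(\cG,\alpha)$, with the following property. Let $S$ have reach at least $r_S$, let $v$ be admissible while $d_S(x)<r_S$, and let
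\[
d_S(x(0))+\|u_0\|_\infty+\|w\|_\infty\le b,\qquad 0<b\le\epsilon r_S.
\]
Then $d_S(x(t))\le\gamma_1b<r_S$ whenever the solution is defined.
\end{corollary}

See Appendix \ref{app_curved} for the proof. We use two elementary lemmas, proved in Appendix \ref{app_lemmas}.

\begin{lemma}\label{le_cut}
Let $H$ satisfy $H0=0$ and $|Hv-Hv'|\le\pi*|v-v'|$ for a finite nonnegative measure $\pi$ on $\R$. For each bounded interval $I$,
\begin{align}
\|H(v_I)-1_IHv\|_2^2\le\pi(\R)\iint|1_I(s+r)-1_I(s)|\,|v(s)|^2ds\,\pi(dr).
\end{align}
\end{lemma}

\begin{lemma}\label{le_near}
Let $S$ be closed and convex, and let $p\in S$. If $(p-x)^T(p-q)\le b$ for all $q\in S$, then $|p-\Pi_S(x)|^2\le b$.
\end{lemma}

\subsection{Proof of Theorem \ref{th_main}: Property 1) Implies Property 2)}
\label{sub_suff}

Here $C$ denotes constants that depend only on $\cG$, $\alpha$ and the multiplier. By summation, \eqref{eq_multiplier} holds for every $\bG$ with the same $c$.

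\subsubsection{Preparing the multiplier}
For $y=Gv$ we have $|R(\tau)|\le(2/\alpha+L|\tau|)\|v\|_2^2$. Thus \eqref{eq_multiplier} survives changes of $\mu$ that are small in the norm $\int(1+|\tau|)|d\mu|$. We truncate $\mu$, renormalize it, and mix in a small amount of the uniform distribution on $[0,1]$. Now $\mu$ has compact support, and $1-\re\hat\mu(i\omega)$ is bounded away from zero outside each neighborhood of $\omega=0$. Write $k=k_\mu$.

For the loop in Assumption \ref{as_loop}(b) and $v=\bar v1_{[0,T]}$, formula \eqref{eq_Q} gives $Q_\mu(v,Gv)=T|\bar v|^2\int k+o(T)$. Hence $\int k>0$, and the bounded continuous function $\re\hat k(i\omega)$ is positive near zero. For a small $\epsilon_0>0$, therefore,
\[
\inf_\omega\Big[\alpha^{-1}\big(1-\re\hat\mu(i\omega)\big)+\epsilon_0\re\hat k(i\omega)\Big]>0.
\]
By Plancherel's theorem, the static loop $y=\epsilon_0v$ satisfies \eqref{eq_multiplier}. Since $Q_\mu$ is affine in $y$, all the loops
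\[
\bG^\theta v=\theta\bG v+(1-\theta)\epsilon_0v,\qquad0\le\theta\le1,
\]
satisfy \eqref{eq_multiplier} with one constant $c$. They also satisfy \eqref{eq_memory} after a mass $\epsilon_0$ at zero is added to $\nu$.

\subsubsection{An estimate for bounded solutions}
A \emph{solution from rest} is a solution on $\R$ of
\begin{align}
\dot x=y+w,\qquad y=\bG^\theta v,\qquad v=\rho_S(x), \label{eq_rest}
\end{align}
where $w$ is a signal and $x$ equals a given point of $S$ in the remote past. The right-hand side is causal and globally Lipschitz, so Picard iteration gives existence and uniqueness. Assume for now that $v$ and $w$ are bounded.

Here $p=\Pi_S(x)$. By \eqref{eq_proj}, $v(t)^T(p(t)-p(t-\tau))\le0$ for all $t$ and $\tau$. Integration against $\mu$ gives
\begin{align}
v^T\big[\alpha^{-1}(v-\mu*v)+k*(y+w)\big]\le0\quad\text{at every time}. \label{eq_sign}
\end{align}
Apply \eqref{eq_multiplier} to $v_I$, subtract the integral of the left-hand side of \eqref{eq_sign} over $I$, and use the Cauchy--Schwarz inequality. This yields
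\begin{align}
c\|v_I\|_2\le{}&\alpha^{-1}\|\mu*v_I-1_I(\mu*v)\|_2+\|k*y_I-1_I(k*y)\|_2\notag\\
&+\|k\|_{L^1}\|\bG^\theta(v_I)-y_I\|_2+\|1_I(k*w)\|_2. \label{eq_local}
\end{align}

Fix $t_0$ and $0<\sigma\le a$. Take $I=[t_0-\xi,t_0+\xi]$, where $\xi$ is exponentially distributed with rate $\sigma$. With $W(t)=e^{-\sigma|t-t_0|}$,
\[
\mathbb E\,1_I(t)=W(t),\qquad \mathbb E|1_I(s+r)-1_I(s)|=|W(s+r)-W(s)|\le\frac{\sigma}{a}e^{a|r|}W(s).
\]
Put $\|f\|_W^2=\int W|f|^2$. Minkowski's inequality gives $\|y\|_W\le C\|v\|_W$ and $\|k*w\|_W\le C\|w\|_W$. Take root mean squares in \eqref{eq_local} and apply Lemma \ref{le_cut} to the first three terms on the right. We obtain
\[
c\|v\|_W\le C\sqrt\sigma\,\|v\|_W+C\|w\|_W,
\]
with $C$ independent of $\sigma$. Fix $\sigma$ so small that the first term can be absorbed. Then $\|v\|_W\le C\|w\|_W$. Since $|\dot v|\le\alpha|y+w|$, we also have $\|\dot v\|_W\le C\|w\|_W$. Integrating the derivative of $W|v|^2$ up to $t_0$ gives
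\begin{align}
|v(t_0)|^2\le C\int e^{-\sigma|t-t_0|}|w(t)|^2dt. \label{eq_point}
\end{align}
In particular, $\|v\|_\infty\le\gamma_0\|w\|_\infty$ with $\gamma_0$ independent of $\theta$, $N$ and $S$.

\subsubsection{Removing the boundedness assumption}
Call $\theta$ \emph{good} if every solution from rest with bounded $w$ has bounded $v$. The value $\theta=0$ is good, because then $\frac{d}{dt}\frac12d_S^2\le-\epsilon_0\alpha d_S^2+d_S|w|$.

Let $\theta$ be good. Setting $w$ to zero after time $t$ and using causality shows that $\|v\|_t\le\gamma_0\|w\|_t$ for every signal $w$. A solution for another value $\theta'$ is a solution for $\theta$ with disturbance $w+(\theta'-\theta)(\bG v-\epsilon_0v)$. It therefore satisfies
\[
\|v\|_t\le\gamma_0\|w\|_t+\gamma_0(L+\epsilon_0)|\theta'-\theta|\,\|v\|_t.
\]
So $\theta'$ is good whenever $\gamma_0(L+\epsilon_0)|\theta'-\theta|\le1/2$. After finitely many steps, $\theta=1$ is good. Truncating $w$ once more, \eqref{eq_point} holds for all solutions from rest with $\theta=1$, with the integral restricted to $t\le t_0$.

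\subsubsection{Admissible commands and initial positions}
Consider a solution as in Property 2), and put $d_0=d_S(x(0))$. Extend $u_0$ and $w$ by zero to negative times. Let $x=\Pi_S(x(0))$ for $t\le-1$, and interpolate linearly on $[-1,0]$. Then $x$ is a solution from rest with disturbance $\tilde w=\dot x-\bG\rho_S(x)$. By \eqref{eq_memory} and \eqref{eq_admissible},
\[
|\tilde w|\le|w|+d_01_{[-1,0]}+\nu*\big(|u_0|+\alpha d_01_{[-1,0]}\big).
\]
Convolution with $\nu$ is causal and bounded in the weighted norm. Since $|\rho_S|=\alpha d_S$, the causal form of \eqref{eq_point} proves \eqref{eq_ISSf}.

\subsection{Proof of Theorem \ref{th_main}: Property 3) Implies Property 1)}
\label{sub_nec}

A \emph{maneuver} is a triple $(G,v,w)$, where $G\in\cG$ and $v,w$ are continuous pulses. Its position is $x(t)=\int_{-\infty}^t(Gv+w)$. The integrand lies in $L^1\cap L^\infty$. Hence $p=x+v/\alpha$ is bounded and uniformly continuous, and it has limits at $\pm\infty$. The function $R$ in \eqref{eq_R} is therefore continuous on the compact interval $[-\infty,\infty]$, and $R(0)=0$.

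\subsubsection{From maneuvers to a polytope}
For finitely many maneuvers and weights $\beta_j\ge0$, put
\[
V=\sum_j\beta_j\|v_j\|_2^2,\qquad B=\sum_j\beta_j\|w_j\|_2^2,\qquad D=\max_\tau\sum_j\beta_jR_j(\tau)\ge0.
\]
We claim that
\begin{align}
\sqrt V\le\alpha\gamma\sqrt B+(1+\alpha\gamma L)\sqrt{\alpha D}. \label{eq_claim}
\end{align}
By homogeneity and continuity it suffices to treat integer weights. By repeating maneuvers, we may take all weights equal to one. Stack the maneuvers into one maneuver of a fleet, with signals $v,w,x,p$. After a time shift, $v$ and $w$ are supported in some interval $[0,\ell]$.

Form a larger fleet from $M$ copies of this one, and delay the $i$-th copy by $t_i=T\sqrt{i/M}$. Its loops belong to $\cG$ by shift invariance. Denote its signals by $\mathbf v(t)=(v(t-t_i))_{i=1}^M$, and similarly $\mathbf w,\mathbf x,\mathbf p$. Put $\Lambda=2M/T$. For continuous $\phi$ supported in $[0,\ell]$ and $t\in[0,T]$, convergence of Riemann sums gives
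\begin{align}
\lim_{M\to\infty}\frac1\Lambda\sum_{i=1}^M\phi(t-t_i)=\frac1T\int_0^\ell\max\{t-r,0\}\phi(r)dr. \label{eq_Riemann}
\end{align}
The convergence is uniform in $t$ and over any uniformly equicontinuous family of functions $\phi$. The limit differs from $(t/T)\int\phi$ by at most $(\ell/T)\int|\phi|$.

Apply this to $|v|^2$, to $|w|^2$, and to the functions $r\mapsto v(r)^T(p(r)-p(r-\tau))$ with $\tau\in\R$. These form a bounded, uniformly equicontinuous family. Given $\eta>0$, we can thus choose $T$ so that, for all large $M$ and all $s,t\in[0,T]$,
\begin{align}
|\mathbf v(T)|^2\ge\Lambda(V-\eta),\quad|\mathbf w(t)|^2\le\Lambda(B+\eta),\quad
\mathbf v(t)^T(\mathbf p(t)-\mathbf p(s))\le\Lambda(D+\eta). \label{eq_fleet}
\end{align}
The last inequality remains true when $\mathbf p(s)$ is replaced by any point of the compact convex hull of $\mathbf p([0,T])$. Choose a bounded polytope $S$ with nonempty interior that contains this hull and is so close to it that
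\[
\mathbf v(t)^T(\mathbf p(t)-q)\le\Lambda(D+2\eta),\qquad q\in S,\ t\in[0,T].
\]
Since $\mathbf v=\alpha(\mathbf p-\mathbf x)$, Lemma \ref{le_near} gives
\[
|\mathbf v(t)-\rho_S(\mathbf x(t))|\le E:=\sqrt{\alpha\Lambda(D+2\eta)},\qquad t\in[0,T].
\]
Also, $\mathbf x(0)=\mathbf p(0)\in S$. On $[0,T]$, the path $\mathbf x$ solves \eqref{eq_plant} with the exact command $\rho_S(\mathbf x)$ and the disturbance $\mathbf w+\bG\mathbf v-\bG\rho_S(\mathbf x)$. Property 3) now yields
\[
|\mathbf v(T)|-E\le\alpha d_S(\mathbf x(T))\le\alpha\gamma\big(1+\sqrt{\Lambda(B+\eta)}+LE\big).
\]
Divide by $\sqrt\Lambda$ and use \eqref{eq_fleet}. Letting $M\to\infty$ and then $\eta\to0$ proves \eqref{eq_claim}.

\subsubsection{Separation}
By \eqref{eq_claim}, there is $c>0$ such that $cV\le B+D$ for all maneuvers and weights. Consider the convex cone in $C([-\infty,\infty])$ generated by the functions $R+\|w\|_2^2-c\|v\|_2^2$. It does not meet the open cone of strictly negative functions. The Hahn--Banach and Riesz theorems provide a probability measure $\mu$ on $[-\infty,\infty]$ such that every maneuver satisfies
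\begin{align}
\frac1\alpha\ip{v}{v-\mu*v}+\ip{v}{k*(Gv+w)}+\|w\|_2^2\ge c\|v\|_2^2. \label{eq_dual}
\end{align}
Here $k=k_\mu$ counts the masses at $\pm\infty$, whereas $\mu*v$ omits them. The integrals converge because $|k|\le1$.

We must still deal with the tails of $\mu$. Let $z(t)=\int k(r)v(t+r)dr$, so that $\ip{v}{k*y}=\ip{z}{y}$. The infimum of $\ip{z}{w}+\|w\|_2^2$ over continuous pulses $w$ is $-\|z\|_2^2/4$. Thus \eqref{eq_dual} forces $z\in L^2$ and
\[
\tfrac14\|z\|_2^2\le\tfrac2\alpha\|v\|_2^2+L\|z\|_2\|v\|_2.
\]
It follows that, for a constant $C_1$,
\begin{align}
|\ip{v}{k*y}|\le C_1\|v\|_2\|y\|_2,\qquad v,y\in L^1\cap L^2. \label{eq_kbounded}
\end{align}
The limits of $z$ at $-\infty$ and $+\infty$ are $\mu\{+\infty\}\int v$ and $-\mu\{-\infty\}\int v$. Both must vanish, so $\mu$ has no mass at infinity. Finally, approximation in $L^1\cap L^2$ extends \eqref{eq_dual}, with $w=0$, to all pulses $v$.

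\subsubsection{Localization}
Let $I=[b,b+\ell]$, where now $\ell$ is large, and integrate over $b\in\R$ against $db/\ell$. The integrals of $1_I(t)$ and $1_I(t)1_I(t-r)$ are $1$ and $\psi(r)=\max\{1-|r|/\ell,0\}$. The integral of $|1_I(s+r)-1_I(s)|$ is at most $2|r|/\ell$. By Lemma \ref{le_cut},
\[
\int\|G(v_I)-1_IGv\|_2^2\,\frac{db}\ell\le\frac{2L}\ell\Big(\int r\,\nu(dr)\Big)\|v\|_2^2.
\]
Apply \eqref{eq_dual} to $v_I$ with $w=0$, and integrate over $b$. By \eqref{eq_kbounded} and the Cauchy--Schwarz inequality,
\begin{align}
\frac1\alpha\ip{v}{v-(\psi\mu)*v}+\ip{v}{(\psi k)*Gv}\ge(c-C_2\ell^{-1/2})\|v\|_2^2, \label{eq_Fejer}
\end{align}
where $C_2$ is independent of $\ell$, $G$ and $v$.

Let $\mu_\ell$ be the law of $\sgn(\tau)\min\{|\tau|,U\}$, where $\tau$ has law $\mu$ and $U$ is independent and uniform on $[0,\ell]$. This is a compactly supported probability measure with $k_{\mu_\ell}=\psi k$. Moreover, $\mu_\ell-\psi\mu$ is nonnegative, and its mass $1-\int\psi\,d\mu$ tends to zero as $\ell\to\infty$. For large $\ell$, inequality \eqref{eq_Fejer} therefore gives $Q_{\mu_\ell}(v,Gv)\ge\frac c2\|v\|_2^2$ for all $G\in\cG$ and all pulses $v$. Theorem \ref{th_main} is proved.

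\section{Safety Control of Cascades Without Reshaping}
\label{sec_cascade}

\subsection{Controller and Result}

Consider the cascade form studied in \cite{WLJ}, with $m\ge2$:
\begin{align}
\dot x_i=f_i+(g_i+\delta_i)x_{i+1},\qquad i=1,\ldots,m,\qquad x_{m+1}=u. \label{eq_cascade}
\end{align}
The matrices $g_i$ are constant and known. The unknown terms $f_i$ and $\delta_i$ may depend on time and on the state, and they are measurable along solutions. Write $\zeta=[x_2;\ldots;x_m]$.

\begin{assumption}\label{as_cascade}
There are constants $\underline g>\bar\delta\ge0$ and $F>0$ such that $g_ig_i^T\succeq\underline g^2I$, $|\delta_i|\le\bar\delta$ and $|f_i|\le F(1+\sum_{j=2}^i|x_j|)$ for all $i$. In particular, $f_1$ is bounded.
\end{assumption}

With $g_i^+=g_i^T(g_ig_i^T)^{-1}$ and a bandwidth $\lambda\ge1$, we use the nested law
\begin{align}
x_2^*=g_1^+v,\qquad x_{i+1}^*=-\lambda K_ig_i^+(x_i-x_i^*)\quad(i=2,\ldots,m),\qquad u=x_{m+1}^*. \label{eq_nested}
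\end{align}
The command $v$ is any admissible command for the output $x_1$ and the barrier gain $\lambda\alpha$.

\begin{theorem}\label{th_cascade}
Under Assumption \ref{as_cascade}, there are positive constants $K_2,\ldots,K_m$, $\alpha,\gamma,\sigma,\epsilon$ and $\lambda_0$, all independent of the safe set $S$, such that the following hold for $\lambda\ge\lambda_0$ and bounded $u_0$.
\begin{enumerate}
\item If $S$ is nonempty, closed and convex, then from every initial state
\begin{align}
d_S(x_1(t))\le\gamma e^{-\sigma\lambda t}\Big(d_S(x_1(0))+\frac{|\zeta(0)|}\lambda\Big)+\gamma\frac{F+\|u_0\|_t}\lambda.
\end{align}
\item If $S$ has reach at least $r_S$, $x_1(0)\in S$, and $b:=|\zeta(0)|+F+\|u_0\|_\infty\le\epsilon\lambda r_S$, then $d_S(x_1(t))\le\gamma b/\lambda$.
\end{enumerate}
In both cases $\zeta$ is bounded.
\end{theorem}

\begin{remark}
Property 1) allows any number of overlapping unsafe half-spaces, meeting at any angles. Property 2) covers Example \ref{ex_obstacles} with no lower bound on the gaps. In both cases the ordinary QP suffices, and its constraints need not be tightened for $\delta_1$. The design in \cite{WLJ} accommodates more general certificate functions and nonlinear barrier gains, which are not treated here.
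\end{remark}

The proof rests on the following test, proved in Appendix \ref{app_lemmas}.

\begin{lemma}\label{le_tracking}
Let $\cG$ satisfy Assumption \ref{as_loop}. Suppose that, for some $\kappa\in[0,1)$ and $\tau_0>0$,
\begin{align}
\|Gv-v\|_2\le\kappa\|v\|_2+\tau_0\|\dot v\|_2 \label{eq_tracking}
\end{align}
for all $G\in\cG$ and all Lipschitz signals $v$ with $v,\dot v\in L^2$. If $\alpha\tau_0<4(1-\kappa)/(L+2)^2$, then the exponential distribution with mean $\tau_0$ is a multiplier.
\end{lemma}

\subsection{Proof of Theorem \ref{th_cascade}}

\subsubsection{Choice of the inner gains}
This step is standard backstepping. Take $\lambda=1$, $f_i=0$ and $v=0$. Put $e_i=x_i-x_i^*$, $e_{m+1}=0$ and $\kappa_0=\bar\delta/\underline g<1$. The vector $e=[e_2;\ldots;e_m]$ is an invertible linear function of $\zeta$, and
\[
\dot e_i=(g_i+\delta_i)(e_{i+1}-K_ig_i^+e_i)-\dot x_i^*.
\]
We have $e_i^T(g_i+\delta_i)g_i^+e_i\ge(1-\kappa_0)|e_i|^2$. Also, $|\dot x_i^*|$ is bounded by a multiple of $|e_2|+\cdots+|e_i|$, with a coefficient that involves only the gains $K_2,\ldots,K_{i-1}$. Assign each cross term $|e_{i-1}||e_i|$ to index $i$ and use Young's inequality. This gives
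\[
\frac d{dt}\frac{|e|^2}2\le|e|^2-\sum_{i=2}^m\big((1-\kappa_0)K_i-C_i\big)|e_i|^2,
\]
where $C_i$ does not involve $K_i,\ldots,K_m$. Choose $K_i=(C_i+2)/(1-\kappa_0)$ successively. The right-hand side is then $-|e|^2$.

\subsubsection{Verification of the criterion}
With $v$ restored, the inner dynamics have the form $\dot\zeta=A(t)\zeta+B(t)v$. Let $\cG_\eta$ consist of all loops
\[
\dot\zeta=(A(t)+\Delta(t))\zeta+B(t)v,\qquad Gv=(g_1+\delta_1(t))x_2,
\]
started at rest, with measurable $|\delta_i(t)|\le\bar\delta$ and $|\Delta(t)|\le\eta$. The Lyapunov function $|e|^2$ gives exponential stability, uniformly over these loops and over small $\eta$. Hence Assumption \ref{as_loop}(a) holds, and the family is clearly closed under shifts.

The right-hand side $A\zeta+Bv$ depends on $x_2$ and $v$ only through $x_2-g_1^+v$. Thus $\tilde\zeta=\zeta-[g_1^+v;0]$ satisfies
\[
\dot{\tilde\zeta}=(A+\Delta)\tilde\zeta+\Delta[g_1^+v;0]-[g_1^+\dot v;0].
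\]
For $\delta_i=0$ and $\Delta=0$, this verifies Assumption \ref{as_loop}(b). In general it gives $\|\tilde\zeta\|_2\le C(\eta\|v\|_2+\|\dot v\|_2)$. Since
\[
Gv-v=\delta_1g_1^+v+(g_1+\delta_1)(x_2-g_1^+v),
\]
inequality \eqref{eq_tracking} holds with $\kappa=\kappa_0+C\eta$. Fix $\eta$ so that $\kappa<1$, and choose $\alpha$ by Lemma \ref{le_tracking}.

\subsubsection{Drift and scaling}
Use the time $t'=\lambda t$ and the variables $x_i'=\lambda^{1-i}x_i$, $v'=v/\lambda$ and $u_0'=u_0/\lambda$. The controller becomes \eqref{eq_nested} with $\lambda=1$ and barrier gain $\alpha$. The drifts become $\lambda^{-i}f_i$. The drift in the $\zeta'$-equation is thus bounded by $(mF/\lambda)(1+|\zeta'|)$. Along any solution it can be written as $\Delta(t')\zeta'+b_0(t')$ with $|\Delta|,|b_0|\le mF/\lambda$.

Take $\lambda_0=\max\{1,mF/\eta\}$. By variation of constants, $x_1$ solves \eqref{eq_plant} in the time $t'$ with $N=1$, a loop in $\cG_\eta$, and
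\[
|w(t')|\le C\big(F+e^{-at'}|\zeta(0)|\big)/\lambda.
\]
Theorem \ref{th_main} and Corollary \ref{co_curved} give Properties 1) and 2), after renaming constants. Finally, $|v'|\le\alpha d_S(x_1)+|u_0'|$ is bounded, so exponential stability bounds $\zeta'$. Theorem \ref{th_cascade} is proved.

\section{Case Study: Integrator Chains Between Walls}
\label{sec_chain}

\subsection{Relative Degree Four Is the First Failure}

Consider \eqref{eq_cascade} and \eqref{eq_nested} with $f_i=0$, $\delta_i=0$, $g_i=I$, $\lambda=1$ and positive scalar gains. The case $m=4$, $n=2$ is the feedback-linearized aircraft model of \cite{WLJ}. The loop acts on each coordinate with transfer function $1/P(s)$, where
\[
P(s)=1+\frac s{K_2}+\frac{s^2}{K_2K_3}+\cdots+\frac{s^{m-1}}{K_2\cdots K_m}.
\]
Assume that $P$ is Hurwitz. We call the loop \emph{monotone} if its impulse response $\varphi$ is nonnegative. Let $\alpha_{\rm lin}$ be the supremum of the $\alpha$ such that $sP(s)+\alpha'$ is Hurwitz for all $\alpha'\in(0,\alpha]$. Taking $S=\{0\}$ in Theorem \ref{th_main} shows that $\alpha^*\le\alpha_{\rm lin}$.

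\begin{theorem}\label{th_chain}
These loops have the following properties.
\begin{enumerate}
\item If the loop is monotone, $S$ is a half-space and $x(0)\in S$, then for every $\alpha>0$ and every admissible command,
\[
d_S(x(t))\le(1/\alpha+1/K_2)(\|u_0\|_\infty+\|w\|_\infty).
\]
\item For $m=2$, $\alpha^*=\alpha_{\rm lin}=\infty$. For $m=3$, $\alpha^*=\alpha_{\rm lin}=K_3$.
\item For $m=4$, the infimum of $\alpha^*/\alpha_{\rm lin}$ over monotone loops is zero.
\item For $m=4$ and one vehicle in the plane, there are a monotone loop, a gain $\alpha<\alpha_{\rm lin}$ and a wedge $S$ bounded by two straight walls with the following property. With no nominal command and no external disturbance, there are arbitrarily small initial states, with position in $S$, from which the successive peaks of $d_S(x(t))$ grow exponentially in time.
\end{enumerate}
\end{theorem}

\begin{remark}
In Property 4), the filter $\rho_S$ is globally Lipschitz, and at most one constraint is violated at any time along the solution. The divergence comes from alternation between the walls. The change between orders three and four parallels the Kalman problem in absolute stability \cite{Barabanov88,Bernat96}, and the periodic corridor motion constructed below is an oscillation of that kind. Opening the corridor into a wedge turns it into growth from arbitrarily small initial states.
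\end{remark}

\subsection{Proof of Properties 1)--3)}

\subsubsection{Property 1)}
Let $z$ be the normal coordinate, so that $S=\{z\le0\}$, and put $z=z(0)$ for $t<0$. With $b=\|u_0\|_\infty+\|w\|_\infty$, admissibility gives $\dot z\le b-\alpha\varphi*\max\{z,0\}\le b$. Hence $z(t-r)\ge z(t)-br$ for $r\ge0$. The probability density $\varphi$ has mean $P'(0)=1/K_2$. Therefore $\dot z\le b+\alpha b/K_2-\alpha z$, which proves the bound.

\subsubsection{Property 2)}
By Plancherel's theorem, \eqref{eq_multiplier} is equivalent to
\begin{align}
\inf_{\omega\ne0}\re\big[M(i\omega)Z(i\omega)\big]>0,\qquad M=1-\hat\mu,\quad Z(s)=1+\frac\alpha{sP(s)}. \label{eq_frequency}
\end{align}
Let $P=1+a_1s+a_2s^2$, and let $\mu$ be exponential with mean $\tau_0$. The real part in \eqref{eq_frequency} tends to $\alpha\tau_0$ at zero and to $1$ at infinity. Its sign is that of
\begin{align}
\tau_0\omega^2|P(i\omega)|^2+\alpha\big(1-(a_2+a_1\tau_0)\omega^2\big). \label{eq_poly}
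\end{align}
For $m=2$ we have $a_2=0$. With $\tau_0=1/\alpha$, expression \eqref{eq_poly} is at least $a_1^2\omega^4/\alpha-a_1\omega^2+\alpha>0$.

For $m=3$, the Routh--Hurwitz test gives $\alpha_{\rm lin}=a_1/a_2=K_3$. Take $\tau_0=1/K_3$. At $\alpha=K_3$, expression \eqref{eq_poly} equals $(1-a_2\omega^2)^2(K_3+\omega^2/K_3)\ge0$. At $\alpha=0$ it is positive for $\omega\ne0$. It is affine in $\alpha$, so it is positive for $0<\alpha<K_3$.

\subsubsection{Property 3)}
For a large integer $j$, put $\epsilon=2/(5j^2)$ and
\[
P(s)=\frac{(s+\epsilon)((s+\epsilon)^2+1)}{\epsilon(1+\epsilon^2)}.
\]
The coefficients are positive, so they determine positive gains $K_i$. The impulse response is a positive multiple of $e^{-\epsilon t}(1-\cos t)$. A quartic $s^4+c_3s^3+c_2s^2+c_1s+c_0$ with positive coefficients is Hurwitz exactly when
\begin{align}
c_0<\frac{c_1}{c_3}\Big(c_2-\frac{c_1}{c_3}\Big). \label{eq_Routh}
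\end{align}
Thus $\alpha_{\rm lin}\sim2/(9\epsilon)\to\infty$. We show that $\alpha^*\le5$ for large $j$.

For $\alpha=5$, direct expansion gives
\[
Z(i/j)=-1-\frac{4i}{5j}+O(j^{-2}),\qquad Z(i)=1+\frac{5i}2+o(1).
\]
Suppose that a multiplier exists, and write $M(i/j)=X+iY$, where $X\ge0$. Condition \eqref{eq_frequency} at $\omega=1/j$ implies $Y>0$ and $j^2X\le(4/5+o(1))jY$. For $|z|=1$,
\[
|1-z^j-j(1-z)|\le|1-z|\sum_{l=0}^{j-1}|z^l-1|\le j(j-1)\re(1-z).
\]
Integrating this with $z=e^{-i\tau/j}$ against $\mu$ gives $|M(i)-ijY|\le j^2X$. Consequently,
\[
\re[M(i)Z(i)]\le jY\Big(-\frac52+\frac{2\sqrt{29}}5+o(1)\Big)<0,
\]
which contradicts \eqref{eq_frequency}.

\subsection{Proof of Property 4)}

Let $q(s)=s^4+c_3s^3+10s^2+c_1s$ and $\partial=d/dt$. For $c_1,c_3>0$, the gains $K_2=c_1/10$, $K_3=10/c_3$ and $K_4=c_3$ give the vehicle equation $q(\partial)x=c_1v$.

\subsubsection{A periodic motion in a corridor}
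In the corridor $|\chi|\le r$, the lateral position satisfies
\[
q(\partial)\chi=-c_0\sgn(\chi)\max\{|\chi|-r,0\},\qquad c_0=\alpha c_1.
\]
Write $y=(y_1,y_2,y_3)=(\dot\chi,\ddot\chi,\chi^{(3)})$. Start at $\chi=r$ with $y=y^0:=(9,8\eta,-33)$, where $\eta\ne0$ is small and fixed. During \emph{contact}, $e=\chi-r$ solves $(q(\partial)+c_0)e=0$ until it returns to zero. Then let the \emph{flight} equation $q(\partial)\chi=0$ run for a time $t_f$. Denote the final value of $y$ by $y^1$. It does not depend on $r$. We seek parameters with $y^1=-y^0$, and then define $2r$ as the distance flown.

Begin at the undamped parameter point
\[
(t_f,c_0,c_1,c_3)=(2\pi/\sqrt{10},\,9,\,0,\,0).
\]
There $q(s)+c_0=(s^2+1)(s^2+9)$, and
\[
e(t)=6\sin t+\sin3t+\eta(\cos t-\cos3t)\ge(5-2|\eta|)\sin t,\qquad0\le t\le\pi.
\]
Contact ends transversally at $t=\pi$ with $y=-y^0$. With $t'$ denoting the time in flight, $\dot\chi=-5.7-3.3\cos(\sqrt{10}\,t')+O(\eta)<-2$. The flight lasts one period, so $y^1=-y^0$. By transversality, $y^1$ is smooth in the parameters near this point.

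We show that its Jacobian with respect to $(t_f,c_0,c_1)$ is nonsingular. Define
\[
H(y)=y_1y_3-\tfrac12y_2^2+5y_1^2,\qquad J(y)=y_3+10y_1.
\]
Multiplying the equations by $\dot\chi$ and integrating over contact and flight gives
\begin{align}
H(y^1)-H(y^0)=-c_1\int\dot\chi^2-c_3\int\dot\chi\,\chi^{(3)}. \label{eq_energy}
\end{align}
At the undamped point, the derivatives of $H(y^1)$ in $t_f$ and $c_0$ therefore vanish, while its derivative in $c_1$ does not. In undamped flight $J$ is constant, so $\partial J(y^1)/\partial t_f=0$. Also, $\partial y^1_2/\partial t_f=33$.

It remains to differentiate $J(y^1)$ in $c_0$, with $c_1=c_3=0$. In contact,
\[
e=A_1\sin\omega_1t+A_2\sin\omega_2t+A_3(\cos\omega_1t-\cos\omega_2t),
\]
where $\omega_1^2+\omega_2^2=10$, $\omega_1^2\omega_2^2=c_0$, and the $A_l$ are smooth in $c_0$. Hence
\[
J=\omega_1\omega_2^2(A_1\cos\omega_1t-A_3\sin\omega_1t)+\omega_1^2\omega_2(A_2\cos\omega_2t+A_3\sin\omega_2t).
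\]
At the exit time $t_e$, write $\omega_1t_e=\pi+\phi_1$ and $\omega_2t_e=3\pi+\phi_2$. To first order in $c_0-9$,
\[
J(y^1)+J(y^0)=3\eta(3\phi_1-\phi_2)=3\eta(3\omega_1-\omega_2)t_e.
\]
At $c_0=9$, the derivatives of $\omega_1$ and $\omega_2$ are $1/16$ and $-1/48$. Thus $\partial J(y^1)/\partial c_0=5\pi\eta/8\ne0$.

The Jacobian of $(y^1_2,J(y^1),H(y^1))$ is therefore triangular with nonzero diagonal. By the chain rule, that of $y^1$ is nonsingular. The implicit function theorem solves $y^1=-y^0$ for $(t_f,c_0,c_1)$ at every small $c_3>0$.

\subsubsection{Properties of the resulting loop}
When $y^1=-y^0$, integration by parts in \eqref{eq_energy} gives $c_1/c_3=\int\ddot\chi^2\big/\int\dot\chi^2$. At the undamped point with $\eta=0$, the corresponding ratio is $117/45=2.6$ over contact and $54.45/37.935>1.43$ over flight. Choosing first $\eta$ and then $c_3$ small, we obtain
\begin{align}
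1.4<c_1/c_3<2.7. \label{eq_ratio}
\end{align}
In particular, $c_1>0$ and $P$ is Hurwitz. By \eqref{eq_Routh}, $c_1\alpha_{\rm lin}>12$, whereas $c_0$ is close to $9$.

The roots of $P$ are $-\lambda_1$ and $-\lambda_2\pm i\omega$, where $\lambda_1\sim c_1/10$ and $\lambda_1+2\lambda_2=c_3$. By \eqref{eq_ratio}, $\lambda_2>\lambda_1$ for small $c_3$. The impulse response is a positive multiple of
\[
e^{-\lambda_1t}\int_0^te^{-(\lambda_2-\lambda_1)s}\sin(\omega s)\,ds\ge0,
\]
so the loop is monotone. Fix such a $c_3$, small enough that the Jacobian is still nonsingular. All these properties persist under small changes of $(t_f,c_0,c_1)$.

\subsubsection{Opening the corridor}
Let $S=\{(\xi,\chi):|\chi|\le\xi\tan\vartheta\}$. Put $r=\xi\tan\vartheta$, $e=\max\{|\chi|-r,0\}$ and $\epsilon=\tan^2\vartheta$. While $r>0$, the vehicle under $v=\rho_S(x)$ satisfies
\begin{align}
q(\partial)\chi=-c_0\sgn(\chi)e,\qquad q(\partial)r=\epsilon c_0e,\qquad c_0=\alpha c_1\cos^2\vartheta. \label{eq_wedge}
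\end{align}
Start at $\chi=r$ with $y=y^0$ and an unknown value $z^0$ of $z=(\dot r,\ddot r,r^{(3)})$. Run the contact equations, with $e=\chi-r$, until $e$ returns to zero. Then run the flight equations for the time $t_f$. The total duration $T$, the final values $y^1,z^1$ and the increments $\Delta\chi,\Delta r$ are smooth in $(t_f,c_0,c_1,z^0,\epsilon)$. They do not depend on $r(0)$. Define
\[
r(0)=-\tfrac12(\Delta\chi+\Delta r),\qquad\Gamma=1+\Delta r/r(0).
\]
Then $r(T)=\Gamma r(0)$ and $\chi(T)=-\Gamma\chi(0)$. We solve
\begin{align}
y^1+\Gamma y^0=0,\qquad z^1-\Gamma z^0=0. \label{eq_selfsimilar}
\end{align}

At $\epsilon=0$ and $z^0=0$, the corridor motion is a solution with $\Gamma=1$ and $r(0)>0$. The Jacobian of \eqref{eq_selfsimilar} in $(t_f,c_0,c_1;z^0)$ is block triangular there. Its diagonal blocks are the nonsingular Jacobian found above and $e^{AT}-I$, where $A$ is the Hurwitz companion matrix of $P$. Hence \eqref{eq_selfsimilar} has a nearby solution for each small $\epsilon>0$.

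For this solution, $r>0$ throughout and $\chi>r$ inside the contact interval, by continuity and transversality. In flight, both $\chi-r$ and $\chi+r$ decrease strictly. The first starts at zero and the second ends at zero, so $|\chi|<r$ in between. The rule
\[
\chi(t+T)=-\Gamma\chi(t),\qquad r(t+T)=\Gamma r(t)
\]
therefore defines a solution of \eqref{eq_wedge} on all of $\R$.

For small $\epsilon$, the rate $|\log\Gamma|/T$ is below the decay rate of $A$. Variation of constants from $-\infty$ then gives $\dot r=\epsilon(c_0/c_1)\,\varphi*e$. This function is nonnegative and not identically zero. Thus $\Delta r>0$ and $\Gamma>1$. The successive peaks of $d_S=e\cos\vartheta$ occur at intervals $T$ and grow by the factor $\Gamma$. Moreover, $\alpha c_1=c_0(1+\epsilon)<12$, so $\alpha<\alpha_{\rm lin}$. Since $S$ is a cone, every positive multiple of the solution is again a solution. Its initial state can thus be made arbitrarily small. Theorem \ref{th_chain} is proved.

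\section{Conclusion}

For tracking loops satisfying Assumption \ref{as_loop}, one passivity inequality decides whether a filter with a linear barrier gain is input-to-state safe uniformly over convex constraints and fleet sizes. The resulting critical gain is the same for the ordinary QP and for its admissible reshapings. For cascades with linearly bounded drift, nested linear feedback satisfies the inequality. At relative degree four, single-wall safety and linear stability together do not prevent divergence between two walls. Exact criteria for a fixed number of vehicles, and for nonlinear barrier gains, are not addressed here.

\appendices

\section{Proofs of Lemmas \ref{le_cut}--\ref{le_tracking}}
\label{app_lemmas}

\emph{Lemma \ref{le_cut}.} For $t\in I$, compare $H(v_I)$ with $Hv$. For $t\notin I$, compare it with $H0$. In both cases,
\[
|H(v_I)(t)-1_I(t)Hv(t)|\le\int|1_I(t)-1_I(t-r)|\,|v(t-r)|\,\pi(dr).
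\]
Square, apply the Cauchy--Schwarz inequality, and integrate in $t$.

\emph{Lemma \ref{le_near}.} Take $q=\Pi_S(x)$ in the hypothesis and add the inequality $(q-x)^T(q-p)\le0$. The sum is $|p-q|^2\le b$.

\emph{Lemma \ref{le_tracking}.} Put $z=\mu*v$ and $e=v-z=\tau_0\dot z$. Then $\ip{z}{e}=0$, so
\[
\|v\|_2^2=\|z\|_2^2+\|e\|_2^2,\qquad\ip{v}{v-\mu*v}=\|e\|_2^2,\qquad\ip{v}{\mu*v}=\|z\|_2^2.
\]
We have $k_\mu*y=\tau_0\,\mu*y$, and $|\ip{v}{\mu*y}|\le\|z\|_2\|y\|_2$ by Plancherel's theorem. Applying \eqref{eq_tracking} to $z$ gives
\[
\|Gv-v\|_2\le\|Gv-Gz\|_2+\|Gz-z\|_2+\|e\|_2\le\kappa\|z\|_2+(L+2)\|e\|_2.
\]
Consequently,
\[
Q_\mu(v,Gv)\ge\alpha^{-1}\|e\|_2^2+\tau_0(1-\kappa)\|z\|_2^2-\tau_0(L+2)\|z\|_2\|e\|_2.
\]
This quadratic form is positive definite under the stated condition.

\section{Proof of Corollary \ref{co_curved}}
\label{app_curved}

We may assume $\sigma\le a$ in \eqref{eq_ISSf}. Let $D=\gamma_1b$, where $\gamma_1>1$ and $\epsilon\gamma_1<1$, so that $D<r_S$. Suppose that $d_S(x)$ first reaches $D$ at time $t$. On $[0,t]$ we have $|v|+|\dot x|\le CD$. Here and below, $C$ depends only on $(\cG,\alpha)$.

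For $\Theta\ge1$, put $t_1=\max\{0,t-\Theta\}$. Let $S'$ be the closed convex hull of the points $\Pi_S(x(s))$ with $s\in[t_1,t]$. These points lie within $C\Theta D$ of one another. For $x=x(s)$, the left-hand side of \eqref{eq_proj} is thus at most $C\Theta^2D^3/r_S$ at each of these points $q$. By linearity, the same bound holds for all $q\in S'$. Lemma \ref{le_near} gives
\[
|\rho_{S'}(x(s))-\rho_S(x(s))|\le C\Theta D\sqrt{D/r_S},\qquad s\in[t_1,t].
\]
So $v$ is admissible for $S'$ after this quantity is added to $|u_0|$.

Apply \eqref{eq_ISSf} to $S'$, with the time origin moved to $t_1$. Note that $d_{S'}(x(t_1))\le d_S(x(t_1))$, which is at most $b$ if $t_1=0$ and at most $D$ otherwise. If $t_1>0$, then by \eqref{eq_memory} the earlier commands contribute an extra disturbance bounded by $CDe^{-a(s-t_1)}$. In either case,
\[
D\le Cb+C\Theta D\sqrt{D/r_S}+CDe^{-\sigma\Theta/2}.
\]
Choose $\Theta$ to make the last term at most $D/4$. Next choose $\gamma_1\ge4C$. Since $D/r_S\le\epsilon\gamma_1$, a small $\epsilon$ makes the middle term at most $D/4$. This gives $D\le3D/4$, a contradiction.

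\begin{thebibliography}{99}

\bibitem{Ames17} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.

\bibitem{Kolathaya19} S. Kolathaya and A. D. Ames, ``Input-to-state safety with control barrier functions,'' \emph{IEEE Control Syst. Lett.}, vol. 3, 2019.

\bibitem{Taylor22} A. J. Taylor, P. Ong, T. G. Molnar, and A. D. Ames, ``Safe backstepping with control barrier functions,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2022.

\bibitem{Molnar22} T. G. Molnar, R. K. Cosner, A. W. Singletary, W. Ubellacker, and A. D. Ames, ``Model-free safety-critical control for robotic systems,'' \emph{IEEE Robot. Autom. Lett.}, vol. 7, 2022.

\bibitem{Ames26} A. D. Ames, J. Moeller, M. de Sa, and P. Tabuada, ``Safety of layered control systems via control barrier morphisms,'' arXiv:2610.38108, 2026.

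\bibitem{DiGregorio26} S. Di Gregorio, G. Carnevale, and G. Notarstefano, ``Safe control of feedback-interconnected systems via singular perturbations,'' arXiv:2604.02132, 2026.

\bibitem{WLJ} S. Wu, T. Liu, and Z.-P. Jiang, ``Constructive safety control,'' arXiv:2406.01058, 2024. Revised as ``Constructive safety-critical control of nonlinear cascaded systems with multiple constraints and perturbations.''

\bibitem{WLEJ} S. Wu, T. Liu, M. Egerstedt, and Z.-P. Jiang, ``Quadratic programming for continuous control of safety-critical multiagent systems under uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.

\bibitem{Mousavi26} S. S. Mousavi, P. Mestres, and A. D. Ames, ``Stability analysis in multi-constraint safety filters for linear systems,'' arXiv:2606.15942, 2026.

\bibitem{OShea67} R. P. O'Shea, ``An improved frequency time domain stability criterion for autonomous continuous systems,'' \emph{IEEE Trans. Autom. Control}, vol. 12, 1967.

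\bibitem{ZF68} G. Zames and P. L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol. 6, 1968.

\bibitem{Safonov00} M. G. Safonov and V. V. Kulkarni, ``Zames--Falb multipliers for MIMO nonlinearities,'' \emph{Int. J. Robust Nonlinear Control}, vol. 10, 2000.

\bibitem{Heath07} W. P. Heath and A. G. Wills, ``Zames--Falb multipliers for quadratic programming,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.

\bibitem{MR97} A. Megretski and A. Rantzer, ``System analysis via integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 42, 1997.

\bibitem{KS22} A. Kharitenko and C. W. Scherer, ``On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities,'' arXiv:2210.14992, 2022.

\bibitem{Kharitenko26} A. Kharitenko, ``Existence of stable Lur'e systems for which the O'Shea--Zames--Falb stability test fails,'' arXiv:2607.23599, 2026.

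\bibitem{MT93} A. Megretski and S. Treil, ``Power distribution inequalities in optimization and robustness of uncertain systems,'' \emph{J. Math. Syst. Estim. Control}, vol. 3, 1993.

\bibitem{Federer59} H. Federer, ``Curvature measures,'' \emph{Trans. Amer. Math. Soc.}, vol. 93, 1959.

\bibitem{Barabanov88} N. E. Barabanov, ``On the Kalman problem,'' \emph{Siberian Math. J.}, vol. 29, 1988.

\bibitem{Bernat96} J. Bernat and J. Llibre, ``Counterexample to Kalman and Markus--Yamabe conjectures in dimension larger than 3,'' \emph{Dyn. Contin. Discrete Impuls. Syst.}, vol. 2, 1996.

\end{thebibliography}

\end{document}
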